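# Differentially-Private Counting of Spatial Regions: A Short Proof by Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location services often describe a user by a planar region. Fanaeepour and Rubinstein release private counts of such regions by perturbing an Euler histogram, projecting it onto three families of consistency constraints, and rounding. Their main result is a high-probability bound on the error of every released count. We give a short, self-contained proof of this bound, together with privacy and constraint satisfaction. The proof rests on one observation: the constraints say only that counts are non-negative and increase from vertices to edges to faces. Euler's formula and one family of constraints then drop out of the analysis. We cover every solution of both projection programs in the original work. For least absolute deviations, which that work runs but for which it proves no error bound, the leading constant is halved.

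**Keywords:** Differential Privacy · Euler Histograms · Isotonic Regression · Spatial Regions

## 1 Introduction

A planner may want to know how many people frequent a district without learning about any one of them. If each person is represented by a region, adding up the cells of an ordinary histogram counts some people several times. An Euler histogram corrects this by also keeping counts on the edges and vertices of the grid.

Fanaeepour and Rubinstein [6,7] release this structure privately in four stages. They compute the histogram $\mathbf H$, add Laplace noise to get $\mathbf H'$, solve a linear program for a nearby consistent $\mathbf H''$, and round to $\mathbf H'''$. Their main result [7, Corollary 4] concerns an area of side $A$, cells of side $d$, regions of diameter at most $B$, and privacy parameter $\epsilon$. It states that, with probability at least $1-\delta$,

$$
\|\mathbf H-\mathbf H'''\|_\infty\le \frac{9\left(\lceil B/d\rceil+1\right)\lceil B/d\rceil}{\epsilon}\,\log\!\left(\frac{4A^2/d^2-4A/d+1}{\delta}\right)+0.5. \tag{1}
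$$

Our proof starts from the fact that a region meeting a set also meets every larger set. True counts are therefore monotone under inclusion, and the consistency constraints turn out to demand nothing more of non-negative counts. Monotonicity survives both clipping and rounding. The first fact gives the error bound, and the second gives consistency of the output.

*Contributions.*

- We prove (1), privacy and constraint satisfaction from two lemmas of a few lines each. No cited result is used.
- The proof covers both the $L_\infty$ program analysed in [7] and the $L_1$ program that its algorithm runs. For the latter, the constant 9 becomes 4.5.
- The same observation gives the $L_\infty$ program a closed-form solution, so no solver is needed.

Two side claims of [7], on replacing a user and on realising the output by actual regions, are false as literally worded. Neither affects (1). Section 6 gives counterexamples and repairs.

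## 2 Related Work

Euler histograms are due to Beigel and Tanin [2], and the Laplace mechanism and its privacy argument to Dwork *et al.* [5]. Hay *et al.* [9] post-process private counts by least squares under order constraints. Ghane *et al.* [8] use linear programming to make private trajectory histograms consistent. Xian *et al.* [13] apply $L_\infty$ isotonic regression to a noisy distribution function.

Isotonic regression, or fitting under order constraints, is classical [1]. Robertson and Wright developed its median version [10], and showed that a broad class of isotonic estimators never increase the maximum distance to a monotone target [11]. Crandall and Tartar [4] give a related general principle. The $L_1$ case of our Lemma 2 is a form of this known property, proved directly for every minimiser. The clipping operation in its proof is standard (see, *e.g.*, [3]), as is the formula in Proposition 1 (see Stout [12]). Our contribution is to recognise the programs of [7] as isotonic regressions and to shorten the analysis accordingly.

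The only earlier proof of (1) that we know is Fanaeepour and Rubinstein's. We keep their union bound, and their one-line comparison for arbitrary $L_\infty$ minimisers. Table 1 shows what changes.

**Table 1.** Steps of the end-to-end analysis.

| Step | In [7] | Here |
|---|---|---|
| Feasible set | Three constraint families | Non-negative monotone vectors |
| True counts are feasible | Euler's formula for convex bodies | Set inclusion |
| Counting faces, edges and vertices | Three tallies, carried out twice | Square of a one-dimensional count |
| Error after projection | Sum of two stage errors, $L_\infty$ program only | No added error for $L_1$ or for the closed form |
| Rounding keeps the constraints | Two-term comparison, which leaves the nine-term constraint unaddressed | Rounding is non-decreasing |
| Solving the $L_\infty$ program | Interior-point method, $O(n^7)$ on an $n\times n$ grid | Local minima and maxima, $O(n^2)$ |

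## 3 Preliminaries

Inequalities, maxima and minima of vectors are taken coordinatewise. A scalar added to a vector is added to every coordinate.

### 3.1 Euler Histograms

Divide $[0,A]^2$ into $n\times n$ cells of side $d=A/n$. Each axis carries $2n-1$ *elementary sets*: the $n$ closed intervals $[(a-1)d,ad]$ and the $n-1$ grid points separating them. A *piece* is a product of two elementary sets. It is a face, an edge or a vertex according as two, one or none of its factors are intervals. So the pieces $P_1,\dots,P_m$ number

$$
m=(2n-1)^2=4A^2/d^2-4A/d+1 .
$$

**Definition 1.** A *database* is a finite list of planar regions, called *bodies*. Its *Euler histogram* is the vector $\mathbf H$ in which $H_i$ is the number of bodies meeting $P_i$.

A query for a rectangle of cells is answered by $F-E+V$, where $F$, $E$ and $V$ sum the counts of its faces, interior edges and interior vertices.

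### 3.2 Differential Privacy

**Definition 2.** A mechanism $\mathcal M$ is *$\epsilon$-differentially private* if $\Pr(\mathcal M(D)\in S)\le e^{\epsilon}\Pr(\mathcal M(D')\in S)$ for every event $S$ and all neighbouring databases $D,D'$.

We treat both usual meanings of neighbouring: *addition or deletion* of one body, and *replacement* of one body.

## 4 Problem Statement

**Problem 1.** Release, with differential privacy, a vector of integer counts that is close to $\mathbf H$ and obeys the consistency constraints below.

### 4.1 Evaluation Metrics

*Utility* is measured as in (1), by the largest error in any count. *Consistency* means membership of the set $\mathcal C$ of non-negative vectors satisfying the three constraints of [7]:

- **C1.** No edge count exceeds the count of an incident face.
- **C2.** No vertex count exceeds the count of an incident edge.
- **C3.** At each vertex, with count $V$, incident edge counts $E_1,\dots,E_4$ and incident face counts $F_1,\dots,F_4$, we have $\sum_r F_r-\sum_r E_r+V\ge0$.

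The display for C3 in [7] omits the summation signs. We follow its verbal statement, with one inequality for each $2\times2$ block of cells.

### 4.2 Assumptions

Put $k=\lceil B/d\rceil\ge1$ and $\Delta=4.5\,k(k+1)$. The following assumptions are used only for privacy.

- **A1.** Every body is convex, with diameter at most $B$.
- **A2.** No body meets two parallel grid lines that are exactly $B$ apart.

Together they imply that the projection of a body onto either axis is an interval containing at most $k$ grid points.

A2 is a boundary convention. It holds automatically if bodies are open or if $B/d$ is not an integer. It is implicit in [7], where a body is taken to meet at most $k+1$ cells in each direction.

## 5 Algorithms and Analysis

For a noise scale $\lambda>0$ and $p\in\{1,\infty\}$, the mechanism of [7] runs as follows.

1. *Euler:* compute $\mathbf H$.
2. *DiffPriv:* set $\mathbf H'=\max(\mathbf H+\mathbf Y,0)$, where the $Y_i$ are independent with density $e^{-|y|/\lambda}/(2\lambda)$.
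3. *LinProg:* choose $\mathbf H''\in\mathcal C$ minimising $\|\mathbf H''-\mathbf H'\|_p$.
4. *Round:* round every coordinate to the nearest integer by a common rule, and release the result $\mathbf H'''$.

A minimiser exists because $\mathcal C$ is closed and non-empty. It may be selected by any measurable rule that sees only $\mathbf H'$. Only the first and third stages need a lemma.

### 5.1 Algorithm: Euler

Call a vector $\mathbf X$ *monotone* if $X_i\le X_j$ whenever $P_i\subseteq P_j$. Maxima and minima of monotone vectors are monotone. So is the result of applying one non-decreasing function to every coordinate of a monotone vector.

**Lemma 1.** *$\mathcal C$ is the set of non-negative monotone vectors, and $\mathbf H\in\mathcal C$.*

*Proof.* Every proper inclusion between pieces is vertex $\subset$ edge, edge $\subset$ face, or a composite of the two. So C1 and C2 say exactly that the vector is monotone.

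For a non-negative monotone vector, C3 is automatic. Pair each edge at a vertex with the next face clockwise, and the left side of C3 becomes $V+\sum_r(F_r-E_r)\ge0$.

Finally, a body meeting $P_i$ meets every $P_j\supseteq P_i$, so $\mathbf H$ is monotone. ∎

### 5.2 Algorithm: Linear Programming

*Utility.* Put $c_1=1$ and $c_\infty=2$.

**Lemma 2.** *If $\|\mathbf H'-\mathbf H\|_\infty\le t$, then every minimiser satisfies $\|\mathbf H''-\mathbf H\|_\infty\le c_p\,t$.*

*Proof.* For $p=1$, clip each $H''_i$ to the interval $[H_i-t,\,H_i+t]$. The resulting vector

$$
\max\big(\mathbf H-t,\ \min(\mathbf H'',\ \mathbf H+t)\big)
$$

is non-negative and monotone, so it lies in $\mathcal C$. The $i$th interval contains $H'_i$, so any coordinate that moved came strictly closer to $H'_i$. Since $\mathbf H''$ was optimal, none moved.

For $p=\infty$ we argue as in [7]. Since $\mathbf H\in\mathcal C$, optimality gives $\|\mathbf H''-\mathbf H'\|_\infty\le t$, and hence $\|\mathbf H''-\mathbf H\|_\infty\le 2t$. ∎

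### 5.3 Full Theoretical Analysis

**Theorem 1.** *For every $\lambda>0$ and $p\in\{1,\infty\}$, the following hold.*

*(a) $\mathbf H'''$ is an integer vector in $\mathcal C$.*

*(b) For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|\mathbf H-\mathbf H'''\|_\infty\le c_p\,\lambda\log(m/\delta)+0.5 .
$$

*(c) Under A1 and A2, the mechanism is $(\Delta/\lambda)$-differentially private for addition or deletion, and $(2\Delta/\lambda)$-differentially private for replacement.*

*Proof.* (a) Rounding is non-decreasing and fixes $0$, so by Lemma 1 it maps $\mathcal C$ into itself.

(b) Let $t=\lambda\log(m/\delta)$. Each $|Y_i|$ exceeds $t$ with probability $\delta/m$, so with probability at least $1-\delta$ none does. Truncation at zero moves no coordinate away from $\mathbf H\ge0$, so in that event $\|\mathbf H'-\mathbf H\|_\infty\le t$. Lemma 2 now applies, and rounding adds at most $0.5$.

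(c) Each projection of a body meets at most $2k+1$ elementary sets, namely $k$ points and $k+1$ intervals. The body therefore meets at most $(2k+1)^2=4k(k+1)+1\le\Delta$ pieces, and adding or deleting it moves $\mathbf H$ by at most $\Delta$ in $L_1$.

The density of $\mathbf H+\mathbf Y$ at $\mathbf z$ is $(2\lambda)^{-m}e^{-\|\mathbf z-\mathbf H\|_1/\lambda}$, so it changes by a factor of at most $e^{\Delta/\lambda}$. The output is a fixed function of $\mathbf H+\mathbf Y$, and integrating over the preimage of an event proves the first claim. A replacement is a deletion followed by an addition. ∎

**Corollary 1.** *With the noise scale $\lambda=\Delta/\epsilon$ of [7], inequality (1) holds with probability at least $1-\delta$, for either program and any choice of minimiser. For $p=1$ it holds with $4.5$ in place of $9$.*

*Proof.* The right side of (1) is $(2\Delta/\epsilon)\log(m/\delta)+0.5$. ∎

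This completes the proof of the main result. Nothing below is needed for it.

*Computational Complexity.* Lemma 1 also removes the need for a solver. Define

$$
L_i=\min\{H'_j: P_j\supseteq P_i\},\qquad U_i=\max\{H'_j:P_j\subseteq P_i\},\qquad \mathbf M=\tfrac12(\mathbf L+\mathbf U).
$$

Each minimum or maximum has at most nine terms, so computing $\mathbf M$ takes $O(n^2)$ operations.

**Proposition 1.** *$\mathbf M$ solves the $L_\infty$ program. With $\mathbf H''=\mathbf M$, Theorem 1(b) holds with $1$ in place of $c_\infty$.*

*Proof.* The vectors $\mathbf L$ and $\mathbf U$ are non-negative and monotone, so $\mathbf M\in\mathcal C$. For any $\mathbf X\in\mathcal C$ and $r=\|\mathbf X-\mathbf H'\|_\infty$, monotonicity of $\mathbf X$ gives

$$
\mathbf X-r\le\mathbf L\le\mathbf H'\le\mathbf U\le\mathbf X+r .
$$

Hence $\|\mathbf M-\mathbf H'\|_\infty\le\frac12\|\mathbf U-\mathbf L\|_\infty\le r$, so $\mathbf M$ is optimal. Taking $\mathbf X=\mathbf H$ in the display gives $\|\mathbf M-\mathbf H\|_\infty\le\|\mathbf H'-\mathbf H\|_\infty$, which replaces Lemma 2. ∎

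## 6 Worked Examples

These examples explain where our statements differ from those of [7].

### 6.1 Choice of Norm

The proof in [7] uses $\|\mathbf H''-\mathbf H'\|_\infty\le\|\mathbf H-\mathbf H'\|_\infty$. This does not carry over to the $L_1$ program.

Take $n=2$ and one small disc around the vertex, so that all nine true counts are 1. Let $\mathbf H'$ be 2 at the vertex and 0 elsewhere. A feasible vector with vertex count $x$ has $L_1$ cost at least $|2-x|+8x$, and the unique minimiser is $\mathbf H''=\mathbf 0$. Thus $\|\mathbf H''-\mathbf H'\|_\infty=2$, while $\|\mathbf H-\mathbf H'\|_\infty=1$.

### 6.2 Choice of Neighbours

Neighbours are defined by replacement in [7], but the sensitivity $\Delta$ computed there accounts for only one body.

Take $n=4$ and $B=d$, so that $\Delta=9$. Move a small disc from the vertex $(d,d)$ to the vertex $(3d,3d)$. This changes 18 counts. Consider the event that $\mathbf H'$ exceeds 1 on the nine old pieces and vanishes on the nine new ones. Its probability changes by the factor $e^{18/\lambda}$, which is $e^{2\epsilon}$ when $\lambda=\Delta/\epsilon$.

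The halved constant pays for the repair. With $\lambda=2\Delta/\epsilon$, and either $p=1$ or $\mathbf H''=\mathbf M$, the mechanism is $\epsilon$-differentially private for replacement and satisfies (1) exactly as stated.

### 6.3 Meaning of Consistency

The consistency proof in [7, Lemma 4] concerns C1–C3, and Theorem 1(a) establishes these constraints. Section 4.1 of [7] also describes a stronger property: that all query responses agree with some actual set of bodies. The mechanism does not have this property.

For $n=3$, give every face and edge the count 1 and every vertex the count 0. This vector lies in $\mathcal C$, yet it answers the whole-area query with $9-12+0=-3$. It is released with positive probability. Indeed, if the noisy face, edge and vertex counts lie within $0.05$ of $1.1$, $0.9$ and $0.1$ respectively, then $\mathbf H'$ is already in $\mathcal C$ and rounds to this vector.

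The stronger property can be obtained by releasing an $L_\infty$-nearest point to $\mathbf H'$ among the histograms of all databases satisfying A1 and A2. One exists because these are integer vectors. As $\mathbf H$ is a candidate, the error is at most $2\|\mathbf H'-\mathbf H\|_\infty$, so (1) holds with $\lambda=\Delta/\epsilon$. We do not claim an efficient algorithm for this variant.

## 7 Concluding Remarks

The constraints of Fanaeepour and Rubinstein describe the non-negative monotone vectors on the pieces of a grid. From this description, feasibility of the true counts, accuracy of the projection and consistency after rounding each follow in a few lines. Euler's formula explains why the histogram answers range queries, but the end-to-end guarantee does not need it.

A question left open here is whether the same accuracy can be attained efficiently by a release that is always the histogram of an actual set of bodies.
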